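\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\begin{document}
\title{Detrending Moving Average variance:\\ which noises obey the scaling law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Detrending Moving Average (DMA) variance of fractional Brownian motion grows in the mean as $C_Hn^{2H}$ with the window $n$. We determine which driving noises $\eps$ produce this law on a single path of length $N$, simultaneously for all windows $1\ll n\ll N$. Consider a fractional random walk detrended by local polynomials of degree $\nu-1$, with $H-1/2$ not an integer. We prove that the law holds if and only if $\E\min(\eps^2/x^2,1)$ decays, uniformly over scales, with an exponent larger than $2/(2\nu+1-2H)$, and the noise has zero mean when $H>\nu-1/2$. The remaining values of $H$ are classified as well. The prefactor is always $C_H$ times the sample variance of the noise. The law can hold for a noise without a mean, and can fail for a noise with all moments of order below two. For shuffled data we prove it with an error bound that does not depend on the data.
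\end{abstract}

\maketitle

\section{Introduction}

Records from finance, geophysics and physiology often combine long memory with very large isolated events. Their scaling exponent $H$ is commonly read from the Detrended Fluctuation Analysis (DFA) \cite{Peng} or from the Detrending Moving Average (DMA) \cite{Alessio}. The analytical basis of the DMA is the result of Arianos and Carbone \cite{AC}: for a fractional Brownian motion with variance $t^{2H}$ and for $N\gg n\gg1$, the mean DMA variance is equivalent to $C_Hn^{2H}$, where
\begin{equation}\label{AC}
C_H=\frac{(1-\theta)^{2H+1}+\theta^{2H+1}}{2H+1}-\frac1{2(H+1)(2H+1)}
\end{equation}
and $\theta$ locates the reference point in the window. The calculation was later extended to polynomial moving averages \cite{ACT}, recast in the frequency domain \cite{CK}, and expressed through a general autocovariance \cite{HKK}. For Gaussian signals the exact distribution at a fixed window is also known \cite{Sikora}. All these results need a finite variance, and none controls the whole log-log plot of one path.

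For noises with regularly varying tails, related quadratic statistics are well understood. Davis and Resnick \cite{DR} showed that sample autocovariances are governed by the squares of the innovations. Self-normalized integrated periodograms were studied in \cite{KM}. It has also been recognized that variance-type estimators then measure the memory and not the self-similarity index \cite{TT,BW}. To our knowledge, neither a result for arbitrary noise nor a necessary condition has been given.

In this work we prove the DMA scaling law on a single path, uniformly in the window and for every detrending order, and we find the exact condition on the noise. We borrow the dominance of the squares from \cite{DR}, the integrated periodogram from \cite{KM}, and the permutation moments of serial products from Wald and Wolfowitz \cite{WW}. Together they yield a bound valid for every distribution. The only obstacles left are the sample mean and the noise acting outside the observed record, and these decide whether the law holds.

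\section{METHOD}

Fix an integer $\nu\ge1$ and $\theta\in[0,1]$. For $n\ge\nu$ put $q=\lfloor\theta n\rfloor$. Fit a polynomial of degree $\nu-1$ by least squares to the $n+1$ values $y(i-l)$, $-q\le l\le n-q$, and call $\tilde y_n(i)$ its value at time $i$. The DMA variance is
\begin{equation}
\sigma^2(n)=\frac1{N-n}\sum_{i\in I_n}\big[y(i)-\tilde y_n(i)\big]^2,\qquad I_n=\{n-q+1,\dots,N-q\}.
\end{equation}
The case $\nu=1$ is the algorithm of \cite{AC}, with the weights normalized to sum to one. A line fitted to a symmetric window takes the mean value at the center. Hence, for even $n$, the centered algorithm of \cite{AC} is also the case $\nu=2$, $\theta=1/2$.

Let $0<H<\nu$ and set
\[
\beta=\nu+\tfrac12-H,\qquad \gamma=2(\nu-H)=2\beta-1,\qquad \gamma_0=\min(\gamma,\tfrac12).
\]
With $\Delta y(i)=y(i)-y(i-1)$, we consider the signals
\begin{equation}\label{model}
\Delta^\nu y(i)=(c*\eps)(i)=\sum_{k\in\mathbb Z}c_k\,\eps_{i-k}.
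\end{equation}
This fixes $y$ up to a polynomial that the DMA removes. The filter $c$ is real. Writing $\hat c(\omega)=\sum_kc_ke^{-ik\omega}$, we assume throughout that $f=|\hat c|^2$ is continuously differentiable on $(0,\pi]$ and that
\begin{equation}\label{F}
|c_k|\le K(1+|k|)^{-\beta},\qquad |f'(\omega)|\le K\omega^{2\beta-3},\qquad f(\omega)\sim\kappa\,\omega^{2\beta-2}\quad(\omega\to0),
\end{equation}
with $\kappa>0$. The letter $K$ denotes positive constants that may change from line to line. Two examples are of particular interest.

(i) The \emph{fractional walk} has ARFIMA$(0,H-\frac12,0)$ increments. Here $\hat c(\omega)=(1-e^{-i\omega})^{\beta-1}$ and $\kappa=1$. The filter is causal, with
\begin{equation}\label{rec}
c_0=1,\qquad c_{k+1}=\Big(1-\frac{\beta}{k+1}\Big)c_k .
\end{equation}
For noninteger $\beta$ one has $c_k\sim k^{-\beta}/\Gamma(1-\beta)$. For $H=1/2$ this is the ordinary random walk.

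(ii) \emph{Fractional Brownian motion}, $H<1$, corresponds to standard Gaussian noise and $\hat c=\sqrt f$, where
\[
f(\omega)=\kappa\,|2\sin(\omega/2)|^{2\nu}\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-1-2H},\qquad \kappa=\Gamma(2H+1)\sin\pi H .
\]
The $l$th derivative of $\hat c$ is $O(|\omega|^{\beta-1-l})$. The bound on $c_k$ follows by cutting smoothly at $|\omega|\approx1/|k|$ and integrating the outer part by parts $l>\beta$ times.

Except in Theorem~\ref{T1}, the $\eps_j$ are independent copies of a nonconstant random variable $\eps$. We write
\[
\bar\eps=\frac1N\sum_{j=1}^N\eps_j,\qquad s_N^2=\frac1N\sum_{j=1}^N(\eps_j-\bar\eps)^2,\qquad S_N^2=\sum_{j=1}^N\eps_j^2 .
\]
We say that \emph{the scaling law holds} if the series (\ref{model}) converges almost surely and the following is true. For all sequences $L_N\to\infty$ and $L_N\le M_N=o(N)$ there are random prefactors $D_N>0$ such that
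\begin{equation}\label{SL}
\max_{L_N\le n\le M_N}\Big|\frac{\sigma^2(n)}{D_Nn^{2H}}-1\Big|\longrightarrow0\quad\text{in probability}.
\end{equation}
In words, the log-log plot of one path becomes a straight line of slope $2H$ over the whole range $1\ll n\ll N$. Nothing is required of the intercept.

\section{DERIVATION OF THE SCALING RELATIONSHIP}

The residual is a linear filter of the noise, $y-\tilde y_n=b_n*\eps$. Put $v(n)=\sum_kb_n(k)^2$, which is $\E\sigma^2(n)$ for a centered noise of unit variance. Let $\Pi$ be the polynomial of degree less than $\nu$ for which the measure $\mu=\delta_0-\Pi(\tau)1_{[-\theta,1-\theta]}(\tau)\,d\tau$ has vanishing moments of orders $0,\dots,\nu-1$. We shall see that
\begin{equation}\label{v}
v(n)\sim C_Hn^{2H},\qquad C_H=\frac\kappa\pi\int_0^\infty|\hat\mu(\lambda)|^2\lambda^{-1-2H}d\lambda ,
\end{equation}
and that this constant reduces to (\ref{AC}) in the setting of \cite{AC}.

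We write $\sigma[x](n)$ for the value of $\sigma(n)$ when $\eps$ is replaced by an input $x$. It is a seminorm in $x$. Let $\chi$ be the indicator of $\{1,\dots,N\}$, and let $e_j=(\eps_j-\bar\eps)\chi_j$ be the centered noise inside the record.

\begin{theorem}\label{T1}
Let $\eps_1,\dots,\eps_N$, $N\ge4$, be any real numbers, not all equal, arranged in uniformly random order. For $\nu\le M\le N/2$ and $t=M/N$,
\begin{equation}\label{free}
\E\max_{\nu\le n\le M}\Big|\frac{\sigma^2[e](n)}{s_N^2\,v(n)}-1\Big|\le K\rho(t),\qquad
\rho(t)=\begin{cases}t^{1/2},&\gamma>1/2,\\ t^{1/2}\log(2/t),&\gamma=1/2,\\ t^{\gamma},&\gamma<1/2,\end{cases}
\end{equation}
where $K$ depends only on $\nu$, $\theta$ and the filter $c$.
\end{theorem}

By conditioning on the unordered values, Theorem~\ref{T1} applies to every i.i.d.\ sample on the event $s_N>0$. For the stationary model (\ref{model}) define $Q(x)=\E\min(\eps^2/x^2,1)$. The relevant condition is that, for some $p>1/\beta$ and some $K$,
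\begin{equation}\label{Q}
Q(\lambda x)\le K\lambda^{-p}Q(x)\qquad\text{for all }x\ge1,\ \lambda\ge1 .
\end{equation}

\begin{theorem}\label{T2}
Assume (\ref{Q}), and $\E\eps=0$ if $\beta\le1$. Then the series (\ref{model}) converges and, for every sequence $\nu\le M\le N/2$,
\[
\max_{\nu\le n\le M}\Big|\frac{\sigma^2(n)}{s_N^2\,v(n)}-1\Big|=O_P\big((M/N)^{\gamma_0/2}\big).
\]
In particular the scaling law holds with $D_N=C_Hs_N^2$.
\end{theorem}

\begin{theorem}\label{T3}
Let $y$ be the fractional walk, and let $P_\nu(2\theta-1)\ne0$, where $P_\nu$ is the Legendre polynomial.
\begin{itemize}
\item[(a)] If $\beta$ is not an integer, the scaling law holds if and only if (\ref{Q}) holds and, in case $\beta<1$, $\E\eps=0$.
\item[(b)] If $\beta=1$, it holds if and only if the Student statistic $T_N=\sqrt N\,\bar\eps/s_N$ is bounded in probability.
\item[(c)] If $\beta=2,3,\dots$, it holds for every noise.
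\end{itemize}
Whenever the law holds, one can take $D_N=C_Hs_N^2$.
\end{theorem}

The assumption on $P_\nu$ says that $\nu$ is the true order of the algorithm. It covers every case of \cite{AC}: take $\nu=1$ for $\theta\neq1/2$ and $\nu=2$ for $\theta=1/2$. The converse statements will use even windows only.

We first estimate the filter. We then treat in turn the bulk of the record, its edges, and the noise outside it.

\medskip\noindent\textbf{The filter.}
The normal equations give $\tilde y_n=A_n*y$, with $A_n(l)=\Pi_n(l/n)/(n+1)$ for $-q\le l\le n-q$ and $A_n(l)=0$ otherwise. The coefficients of the polynomial $\Pi_n$ form the first column of the inverse of the matrix $(n+1)^{-1}\sum_l(l/n)^{a+a'}$, $0\le a,a'<\nu$. This matrix is within $O(1/n)$ of the positive definite matrix $\int_{-\theta}^{1-\theta}\tau^{a+a'}d\tau$. Hence $\Pi_n=\Pi+O(1/n)$ coefficientwise. Consecutive windows differ by one point, so $u_n=\delta_0-A_n$ satisfies
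\begin{equation}\label{un}
\|u_n\|_1\le K,\qquad \|u_{n+1}-u_n\|_1\le K/n,\qquad \sum_l\big|\Delta(lA_n)(l)\big|\le K .
\end{equation}

Call $u$ an \emph{$m$-filter} if it is supported in $[-2m,2m]$, has $\|u\|_1\le K$, and has vanishing moments of orders $0,\dots,\nu-1$. Summing $\nu$ times gives $u=\Delta^\nu w$, with $w$ supported in $[-2m,2m]$ and $\|w\|_1\le Km^\nu$. Therefore $|\hat u(\omega)|\le K\min(1,m\omega)^\nu$ on $(0,\pi]$, and $u*y=\phi*\eps$ with $\phi=w*c$. We have $|\hat\phi|^2=|\hat u|^2g$, where $g=f/(2\sin(\omega/2))^{2\nu}$ obeys
\[
g(\omega)+\omega|g'(\omega)|\le K\omega^{-1-2H},\qquad g(\omega)\sim\kappa\,\omega^{-1-2H}.
\]
Parseval's identity and (\ref{F}) now give
\begin{equation}\label{phi}
\|\phi\|_2^2\le Km^{2H},\qquad |\phi(k)|\le Km^\nu|k|^{-\beta}\quad(|k|\ge4m).
\end{equation}

In particular $u_n=\Delta^\nu w_n$ is an $n$-filter and $b_n=w_n*c$. The support of $w_n$ lies in $[-q,n-q-\nu]$, so $\sigma(n)$ involves $\Delta^\nu y(i)$ only for $\nu<i\le N$.

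Since $\hat u_n(\lambda/n)\to\hat\mu(\lambda)$, dominated convergence in $v(n)=\pi^{-1}\int_0^\pi|\hat u_n|^2g\,d\omega$ proves (\ref{v}). Moreover $u_n\ne0$ for $n\ge\nu$, because a nonzero $\Pi_n$ cannot have $n$ zeros. Thus $v(n)\ge n^{2H}/K$ for all $n\ge\nu$.

Next, $\omega|\hat u_n'(\omega)|\le K\min(1,n\omega)^\nu$. For $n\omega\le1$ this is Taylor's formula. For $n\omega>1$ it follows by summation by parts from the last bound in (\ref{un}). Hence $B_n=|\hat b_n|^2/v(n)$ satisfies, for all $\nu\le n\le M$,
\begin{equation}\label{env}
B_n(\omega)+\omega|B_n'(\omega)|\le\frac K\omega\,\frac{\min(1,n\omega)^{2\nu}}{(n\omega)^{2H}}\le\frac K\omega\min(1,M\omega)^\gamma .
\end{equation}

We also need a bound in the time domain that is uniform in $n$. From now on $m$ runs over those numbers $\nu,2\nu,4\nu,\dots$ that do not exceed $M$. Define the vector
\[
\Phi_m(k)=m^{-H}\Big(b_m(k),\ \sqrt m\,[b_{l+1}(k)-b_l(k)]_{m\le l<2m}\Big)\in\mathbb R^{m+1}.
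\]
Telescoping and the Cauchy--Schwarz inequality give, for any input $x$,
\begin{equation}\label{dom}
(b_n*x)(i)^2/v(n)\le K\|(\Phi_m*x)(i)\|^2\qquad(m\le n<2m).
\end{equation}
By (\ref{un}), $u_m$ and $m(u_{l+1}-u_l)$ are $m$-filters. So by (\ref{phi}) the weights $p_m(k)=\|\Phi_m(k)\|^2$ have total mass at most $K$, and
\begin{equation}\label{tail}
p_m(k)\le Km^\gamma|k|^{-2\beta}\quad(|k|\ge4m),\qquad \sum_{|k|\ge d}p_m(k)\le K(m/d)^{\gamma_0}\quad(d>0).
\end{equation}

\medskip\noindent\textbf{The bulk and the edges: proof of Theorem~\ref{T1}.}

\begin{lemma}\label{L1}
Let $e_1,\dots,e_N$, $N\ge4$, be a uniformly random ordering of numbers with $\sum e_j=0$ and $\sum e_j^2=1$. For vectors $h_j$ in a Hilbert space and a real symmetric matrix $(W_{jk})$,
\[
\E\Big\|\sum_je_jh_j\Big\|^2\le\frac1{N-1}\sum_j\|h_j\|^2,\qquad
\E\Big(\sum_{j\ne k}W_{jk}e_je_k\Big)^2\le\frac K{N^2}\sum_{j\ne k}W_{jk}^2 .
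\]
\end{lemma}

\noindent\emph{Proof.} The first bound follows from $\E e_1^2=1/N$ and $\E e_1e_2=-1/(N(N-1))$. For the second, put $\psi=\sum e_j^4\le1$. Summed over distinct indices, the products $e_j^2e_k^2$, $e_j^2e_ke_l$ and $e_je_ke_le_{l'}$ give $1-\psi$, $2\psi-1$ and $3-6\psi$. Their expectations are thus $O(N^{-2})$, $O(N^{-3})$ and $O(N^{-4})$. By the Cauchy--Schwarz inequality, their total coefficients in the expanded square are bounded in modulus by $\sum_{j\ne k}W_{jk}^2$ times $2$, $4N$ and $N^2$. \hfill$\square$

\medskip
Rescale so that $\sum e_j^2=1$, that is, $s_N^2=1/N$. Then
\begin{equation}\label{split}
\frac{N-n}N\,\frac{\sigma^2[e](n)}{s_N^2v(n)}=1+X_n-Y_n,
\end{equation}
where
\[
X_n=\frac1{v(n)}\sum_{i\in\mathbb Z}(b_n*e)(i)^2-1,\qquad Y_n=\frac1{v(n)}\sum_{i\notin I_n}(b_n*e)(i)^2 .
\]

For the bulk term $X_n$, introduce
\[
F(\omega)=\int_0^\omega\big(|\hat e(\lambda)|^2-1\big)d\lambda=\sum_{j\ne k}e_je_k\frac{\sin((j-k)\omega)}{j-k}.
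\]
We have $F(\pi)=0$, and $B_nF\to0$ at the origin by (\ref{env}). Parseval's identity and an integration by parts give $X_n=-\pi^{-1}\int_0^\pi B_n'F\,d\omega$. Since $\sum_{l=1}^Nl^{-2}\sin^2(l\omega)\le K\min(\omega,N\omega^2)$, Lemma~\ref{L1} yields $\E|F(\omega)|\le K\min(\omega,\sqrt{\omega/N})$. The right side of (\ref{env}) does not depend on $n$. With $\lambda=M\omega$ we obtain
\begin{align*}
\E\max_{n\le M}|X_n|&\le K\int_0^\infty\min(1,\lambda)^\gamma\min(\lambda,\sqrt{t\lambda})\,\frac{d\lambda}{\lambda^2}\\
&=K\Big[\int_0^t\lambda^{\gamma-1}d\lambda+\sqrt t\int_t^1\lambda^{\gamma-3/2}d\lambda+2\sqrt t\Big]\le K\rho(t).
\end{align*}

For the edge term $Y_n$, let $J_m=\{i\le2m\}\cup\{i>N-2m\}$. This set contains the complement of $I_n$ whenever $m\le n<2m$. Put $d_j=\min(j,N+1-j)$ for $1\le j\le N$. If $d_j\ge4m$, then $|i-j|\ge d_j/2$ for all $i\in J_m$. So in all cases (\ref{tail}) gives $\sum_{i\in J_m}p_m(i-j)\le K(m/d_j)^{\gamma_0}$. By (\ref{dom}) and Lemma~\ref{L1},
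\[
\E\max_{n\le M}Y_n\le K\sum_m\E\sum_{i\in J_m}\|(\Phi_m*e)(i)\|^2\le\frac KN\sum_m\sum_{j=1}^N\Big(\frac m{d_j}\Big)^{\gamma_0}\le Kt^{\gamma_0}.
\]
Inserting both bounds in (\ref{split}) and using $N/(N-n)=1+O(t)$ proves Theorem~\ref{T1}. \hfill$\square$

\medskip\noindent\textbf{The outside noise: proof of Theorem~\ref{T2}.}
Constants may now depend on the distribution of $\eps$. We begin with two facts valid for every nonconstant noise.

First, almost surely,
\begin{equation}\label{S}
\liminf s_N>0,\qquad S_N^2=O(Ns_N^2).
\end{equation}
Indeed, by the law of large numbers two separated intervals are visited with positive frequency, and the sample median stays bounded. The sample mean differs from the sample median by at most $s_N$, and $S_N^2/N=s_N^2+\bar\eps^2$.

Second, $Q$ is continuous, positive and decreases to $0$, while $x^2Q(x)$ is nondecreasing. For large $N$ we may therefore define an increasing sequence $a_N\to\infty$ by $NQ(a_N)=1/2$.

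Now assume (\ref{Q}). It forces $p\le2$. Choose $r\in(1/\beta,p)$, with $r<1$ if $\beta>1$. From $\Prob(|\eps|>x)\le Q(x)$ and (\ref{Q}),
\[
\E\,\eps^21_{|\eps|\le a_N}\le a_N^2/N,\qquad \E\,|\eps|^r1_{|\eps|>a_N}\le Ka_N^r/N .
\]
In particular $\E|\eps|^r<\infty$. Also $\sum|c_k|^r<\infty$, so the series (\ref{model}) converges almost surely. The convergence is absolute if $\beta>1$, and follows from the von Bahr--Esseen inequality below if $\beta\le1$.

Put $\zeta_N=\E\,\eps1_{|\eps|\le a_N}$ if $\beta>1$, and $\zeta_N=0$ otherwise. For $\beta>1$, (\ref{F}) gives $c\in\ell^1$ and $\sum c_k=0$. In both cases, therefore, $\sigma[\eps]=\sigma[\eps-\zeta_N]$.

Write $\eps_j-\zeta_N$ as the centered version of $\eps_j1_{|\eps_j|\le a_N}$ plus a remainder. The remainder has $r$th absolute moment at most $Ka_N^r/N$, and has mean zero when $r>1$. To the first part we apply orthogonality. To the remainders $\xi_j$ we apply
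\[
\E\Big\|\sum_j\xi_jh_j\Big\|^r\le K\sum_j\E|\xi_j|^r\|h_j\|^r ,
\]
valid for Euclidean vectors $h_j$. For $r<1$ this is subadditivity. For $1<r<2$ it is the von Bahr--Esseen inequality, obtained by symmetrizing, conditioning on the moduli and applying Jensen's inequality. The result is
\begin{equation}\label{mom}
\E\Big\|\sum_j(\eps_j-\zeta_N)h_j\Big\|^r\le Ka_N^r\Big[\Big(\frac1N\sum_j\|h_j\|^2\Big)^{r/2}+\frac1N\sum_j\|h_j\|^r\Big].
\end{equation}

Decompose the input as
\[
\eps-\zeta_N=e+(\bar\eps-\zeta_N)\chi+x,\qquad x=(\eps-\zeta_N)(1-\chi).
\]
The first term is covered by Theorem~\ref{T1}.

For the second term, (\ref{mom}) with $h_j=\chi_j$ gives $\bar\eps-\zeta_N=O_P(a_N/N)$. By (\ref{env}), for all $n\le M$,
\[
(N-n)\frac{\sigma^2[\chi](n)}{v(n)}\le K\int_0^\pi(M\omega)^{\gamma_0}\min(N,\omega^{-1})^2\,\frac{d\omega}\omega\le KN^2t^{\gamma_0}.
\]

For the third term, let $j$ lie at distance $d\ge1$ from $\{1,\dots,N\}$. Let $h_j$ be the vector with blocks $\Phi_m(i-j)$, for all $m\le M$ and $1\le i\le N$. By (\ref{dom}),
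\[
\max_{n\le M}\,(N-n)\frac{\sigma^2[x](n)}{v(n)}\le K\Big\|\sum_{j\notin[1,N]}(\eps_j-\zeta_N)h_j\Big\|^2 .
\]
By (\ref{tail}), $\|h_j\|^2\le K(M/d)^{\gamma_0}$ for all $d$, and $\|h_j\|^2\le Kt^\gamma(N/d)^{2\beta}$ for $d\ge4N$. For $r'\in\{r,2\}$ we have $\gamma_0r'/2<1<\beta r'$, and hence $N^{-1}\sum_j\|h_j\|^{r'}\le Kt^{\gamma_0r'/2}$. By (\ref{mom}) the last display is $O_P(a_N^2t^{\gamma_0})$.

The triangle inequality now gives
\begin{equation}\label{diff}
\max_{\nu\le n\le M}\frac{|\sigma[\eps](n)-\sigma[e](n)|}{\sqrt{v(n)}}=O_P\big(a_NN^{-1/2}\,t^{\gamma_0/2}\big).
\end{equation}

It remains to compare $a_N$ with $s_N$. For small $\eta>0$ let $U=\sum_{j=1}^N\min(\eps_j^2/(\eta a_N)^2,1)$. By (\ref{Q}), $\E U\ge\eta^{-p}/K$ for large $N$, and the variance of $U$ is at most $\E U$. Chebyshev's inequality gives
\[
\Prob(S_N<\eta a_N)\le\Prob(U<1)\le K\eta^p .
\]
With (\ref{S}) this shows that $a_NN^{-1/2}=O_P(s_N)$. Theorem~\ref{T2} follows from (\ref{diff}), Theorem~\ref{T1} and $\rho(t)\le Kt^{\gamma_0/2}$. \hfill$\square$

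\medskip\noindent\textbf{Proof of Theorem~\ref{T3}.}
Sufficiency in (a) is Theorem~\ref{T2}. If $\beta$ is an integer, $c$ is supported in $[0,\beta-1]$. Since $\beta\le\nu$, the variance $\sigma^2(n)$ then involves only $\eps_1,\dots,\eps_N$. For $\beta\ge2$ we also have $\sum c_k=0$. Hence $\sigma[\eps]=\sigma[e]$, and Theorem~\ref{T1} proves (c). For $\beta=1$ we have $c=\delta_0$ and $\nu=H+\frac12$, and
\begin{equation}\label{drift}
(b_n*\eps)(i)=(b_n*e)(i)+\bar\eps\,\hat w_n(0),\qquad i\in I_n .
\end{equation}
The last term is at most $K|T_N|s_Nn^H\sqrt{n/N}$ in modulus. Together with Theorem~\ref{T1}, this proves sufficiency in (b).

For necessity in (a) and (b), assume that the scaling law holds. Expanding $\hat u_n=(1-e^{-i\omega})^\nu\hat w_n$ at the origin gives
\begin{equation}\label{leg}
n^{-\nu}\hat w_n(0)=\frac{(-1)^\nu}{\nu!}\sum_l(l/n)^\nu u_n(l)\longrightarrow\frac{(-1)^\nu}{\nu!}\int\tau^\nu d\mu\ne0 .
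\end{equation}
Indeed, the integral is the value at $0$ of the monic orthogonal polynomial of degree $\nu$ on $[-\theta,1-\theta]$. This is a nonzero multiple of $P_\nu(2\theta-1)$.

\emph{Step 1: fixed windows.} We claim that $\sigma^2(k)=O_P(S_N^2/N)$ for each fixed $k$. By Young's inequality for $w_k$, it suffices to show that $\sum_{i=1}^N(c*\eps)(i)^2=O_P(S_N^2)$. This is trivial for $\beta=1$, so let $\beta$ be noninteger.

By (\ref{rec}), for $d>\beta$ the ratio $c_{i+d}/c_d$ lies in $(0,1]$ and increases with $d$. The series $\sum_{d\ge0}c_d\eps_{-d}$ converges, so Abel's inequality gives
\[
\sup_{i\ge1}\Big|\sum_{d\ge0}c_{i+d}\eps_{-d}\Big|<\infty\quad\text{almost surely}.
\]
The past thus contributes $O(N)$, which is $O(S_N^2)$ by (\ref{S}).

If $\beta>1$, the noise $\eps\chi$ inside the record contributes at most $\|c\|_1^2S_N^2$. If $\beta<1$, write $\eps\chi=e+\bar\eps\chi$. By Lemma~\ref{L1}, $e$ contributes $O_P(Ns_N^2)$. Kronecker's lemma, applied to the almost surely convergent series $\sum_{j\ge1}c_j\eps_j$, gives
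\begin{equation}\label{kron}
N^{1-\beta}\,\bar\eps\to0\quad\text{almost surely}.
\end{equation}
As $|(c*\chi)(i)|\le KN^{1-\beta}$ for $i\le N$, the term $\bar\eps\chi$ contributes $o(N)$. The claim follows.

\emph{Step 2: windows proportional to $N$.} Let $\eta>0$. There is an even $k\ge\nu$ such that, with $n=2\lfloor N/2k\rfloor$,
\[
\limsup_{N\to\infty}\Prob\big(\sigma^2(n)/n^{2H}>2\sigma^2(k)/k^{2H}\big)\le\eta .
\]
Otherwise choose, for each even $k\ge\nu$, a length $N_k\ge k^2$ at which this probability exceeds $\eta$, with $N_k$ increasing. The choice $L_N=k$, $M_N=2\lfloor N/2k\rfloor$ for $N_k\le N<N_{k+2}$ then contradicts (\ref{SL}).

Fix such a $k$; constants may now depend on it. By Step 1 there is a $\Lambda$ such that, for all large $N$,
\begin{equation}\label{big}
\Prob\big(\sigma(n)>\Lambda N^{H-1/2}S_N\big)\le2\eta .
\end{equation}

If $\beta=1$, then (\ref{drift}) and (\ref{leg}) give $|\bar\eps|N^{H+1/2}\le K(\sigma[\eps](n)+\sigma[e](n))$. By (\ref{big}), (\ref{S}) and Theorem~\ref{T1}, for large $N$ the statistic $|T_N|$ is below a constant with probability at least $1-3\eta$. Since $\eta$ is arbitrary, (b) is proved. From now on $\beta$ is noninteger and $\eta=1/64$.

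\emph{Step 3: resampling the remote past.} Let $R$ be a large integer and $d\ge RN$. By (\ref{rec}), $c_l=c_d(1+O(1/R))$ for $|l-d|\le2N$. Hence, for $i\in I_n$,
\[
b_n(i+d)=c_d\big[\hat w_n(0)+O(n^\nu/R)\big].
\]
Let $\bar b_d$ be the average of $b_n(i+d)$ over $i\in I_n$. By (\ref{leg}) we can fix $R$ so that, for all large $N$,
\begin{equation}\label{bbar}
|\bar b_d|\ge K^{-1}N^{H-1/2}(N/d)^\beta\qquad(d\ge RN).
\end{equation}

Replace the $\eps_{-d}$, $d\ge RN$, by independent copies $\eps_{-d}'$, and call the new DMA variance $\sigma'^2(n)$. This leaves $S_N$ unchanged, and (\ref{big}) holds for $\sigma'$ too. The average difference of the two residual sequences is
\[
Z=\sum_{d\ge RN}\bar b_d(\eps_{-d}-\eps'_{-d}),\qquad |Z|\le\sigma(n)+\sigma'(n).
\]
The variable $Z$ is independent of $S_N$. Markov's inequality for $\sum_j\min(\eps_j^2/a_N^2,1)$ gives $\Prob(S_N<a_N)\ge1/2$. Put $z=2\Lambda N^{H-1/2}a_N$. If $|Z|>z$ and $S_N<a_N$, the event in (\ref{big}) occurs for $\sigma$ or for $\sigma'$. Therefore $\Prob(|Z|>z)\le8\eta=1/8$.

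Let $\varphi$ be the characteristic function of $\eps$. For $0\le u\le1/z$,
\[
\prod_{d\ge RN}|\varphi(u\bar b_d)|^2=\E\cos uZ\ge\tfrac78\cos1-\tfrac18\ge\tfrac14 ,
\]
so $\sum_d(1-|\varphi(u\bar b_d)|^2)\le\log4$. Average over $u\in[0,1/z]$ and use $1-(\sin x)/x\ge\min(x^2,1)/7$. This gives
\[
\sum_{d\ge RN}Q^*(z/|\bar b_d|)\le7\log4,
\]
where $Q^*$ is the function $Q$ of the symmetrized noise $\eps-\eps'$.

If $x_0$ is a median of $\eps$, then $\Prob(|\eps-x_0|>x)\le2\Prob(|\eps-\eps'|>x)$. Thus $Q(x)\le4Q^*(x)+2x_0^2/x^2$. Since $x^2Q^*(x)\ge Q^*(1)>0$ for $x\ge1$, we have $Q\le KQ^*$ on $[1,\infty)$. Using (\ref{bbar}) and the monotonicity of $Q(x)$ and $x^2Q(x)$, we conclude that
\begin{equation}\label{sumQ}
\sum_{d\ge RN}Q\big(a_N(d/N)^\beta\big)\le K\qquad\text{for all large }N.
\end{equation}

\emph{Step 4: the exponent.} Compare (\ref{sumQ}) with an integral and recall that $NQ(a_N)=1/2$. We get
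\[
\int_1^\infty Q(xu^\beta)\,du\le KQ(x)
\]
for $x=a_N$. Because $Q(a_N)\le2Q(a_{N+1})$, this extends to all large $x$, and then to all $x\ge1$ with some constant $K_0$.

Put $G(s)=Q(s^\beta)$ and $V(s)=\int_s^\infty G$. The bound reads $V(s)\le K_0sG(s)=-K_0sV'(s)$ for $s\ge1$. Hence $V(\lambda s)\le\lambda^{-1/K_0}V(s)$ for $\lambda\ge1$, and
\[
\lambda s\,G(2\lambda s)\le V(\lambda s)\le K_0\lambda^{-1/K_0}\,sG(s).
\]
This is (\ref{Q}) with $p=(1+1/K_0)/\beta>1/\beta$. Finally, if $\beta<1$ then $p>1$, so $\E|\eps|<\infty$, and (\ref{kron}) gives $\E\eps=0$. Theorem~\ref{T3} is proved. \hfill$\square$

\medskip\noindent\textbf{The constant.}
For fractional Brownian motion, $|\tau|^{2H}=(2\kappa/\pi)\int_0^\infty(1-\cos\lambda\tau)\lambda^{-1-2H}d\lambda$. So (\ref{v}) becomes
\[
C_H=-\frac12\iint|\tau-\tau'|^{2H}\,d\mu(\tau)\,d\mu(\tau').
\]
For $\nu=1$, and for $\nu=2$ with $\theta=1/2$, one has $\Pi=1$, and the integral equals (\ref{AC}). Since $s_N^2\to1$, Theorem~\ref{T2} shows that the formula of \cite{AC} holds on a single Brownian or fractional Brownian path, uniformly for $1\ll n\ll N$.

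\section{RESULTS AND DISCUSSION}

Table~\ref{tab} spells out Theorem~\ref{T3} for the variants in common use. The centered DMA tolerates heavier tails than the backward or forward one, and the threshold tends to zero as the order grows.

\begin{table}[h]
\caption{\label{tab}Necessary and sufficient conditions for the scaling law of the fractional walk, $0<H<1$. The exponent $p$ is that of (\ref{Q}). In the first row, $\E\eps=0$ is also required when $H>1/2$.}
\begin{ruledtabular}
\begin{tabular}{lccc}
Moving average & $\nu$ & $H\ne1/2$ & $H=1/2$\\ \hline
plain, $\theta\ne1/2$ & 1 & $p>2/(3-2H)$ & $T_N=O_P(1)$\\
plain, centered & 2 & $p>2/(5-2H)$ & no condition\\
quadratic, centered & 4 & $p>2/(9-2H)$ & no condition\\
\end{tabular}
\end{ruledtabular}
\end{table}

The distributions with $T_N=O_P(1)$ were characterized by Griffin \cite{Griffin}. Condition (\ref{Q}) says that the upper Matuszewska index \cite{BGT} of $Q$ is below $-1/\beta$. The following cases show its meaning.

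\begin{itemize}
\item \emph{Finite variance.} Here $Q(x)\asymp x^{-2}$, so (\ref{Q}) holds for every $H$ and $\nu$. No higher moment is needed.

\item \emph{Power tails.} If $\Prob(|\eps|>x)$ is regularly varying with index $-\alpha$, $0<\alpha<2$, so is $Q$. Then (\ref{Q}) holds exactly when $\alpha>1/\beta$. The tails affect the intercept through $s_N^2$, but the slope remains $2H$, in agreement with \cite{TT,BW}. For example, the centered DMA obeys the law with Cauchy noise for all $0<H<1$.

\item \emph{Dependence on $\theta$.} Take $H=3/4$ and a symmetric noise with $\Prob(|\eps|>x)\sim x^{-4/3}(\log x)^{-2}$. The increments of the fractional walk exist, by the three-series theorem. On this same walk, the plain moving average obeys the law for $\theta=1/2$ and violates it for every other $\theta$.

\item \emph{Moments below two never suffice.} Let $x_k=2^{k^2}$ and $\Prob(\eps=x_k)=\Prob(\eps=-x_k)=k!/(2x_k^2)$ for $k\ge1$, with the remaining mass at $0$. All moments of order less than $2$ are finite, so (\ref{model}) converges. However,
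\[
Q(x_k/\sqrt k)\le\frac k{x_k^2}\sum_{l<k}l!+\sum_{l\ge k}\frac{l!}{x_l^2}\le\frac{4\,k!}{x_k^2}\le4Q(x_k).
\]
Thus (\ref{Q}) fails for every $p>0$, and the law fails in every instance of Theorem~\ref{T3}(a).
\end{itemize}

Theorem~\ref{T1} also justifies the usual shuffling test. Shuffle any data set, subtract its mean and form the cumulative sum. The centered DMA variance is then close to $s_N^2n/12$ for all $1\ll n\ll N$. Relative to the exact curve $s_N^2v(n)$, the expected maximal error over $n\le M$ is at most $K\sqrt{M/N}$, with one constant for all data sets.

This order is attained by the Gaussian random walk. By the first inequality in (\ref{env}), residuals at distance at most $n/K$ have correlation at least $1/2$. So $\sigma^2(n)/v(n)$ has mean $1$ and standard deviation at least $\sqrt{n/N}/K$. For a Gaussian quadratic form the mean absolute deviation is comparable to the standard deviation. Moreover $\sigma^2(n)/s_N^2$ is independent of $s_N$, and $\E|s_N^2-1|\le KN^{-1/2}$. Averaged over the Gaussian sample, the left side of (\ref{free}) is therefore at least $K^{-1}\sqrt{M/N}-KN^{-1/2}$.

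For comparison, the scaling of the DFA has been established in the mean \cite{TTW,Lov} and through limit theorems for Gaussian signals \cite{BK}. We have not treated the DFA here. Two limits of our results should also be noted. The convergence is in probability. The converse is proved for the fractional walk, whereas Theorems~\ref{T1} and~\ref{T2} cover all filters satisfying (\ref{F}).

\section{Conclusions}

The DMA variance of a single path equals $C_Hs_N^2n^{2H}(1+o(1))$, uniformly for $1\ll n\ll N$, for a class of noises far wider than those of finite variance. For fractional walks we have identified this class exactly, at every detrending order. For shuffled data the law holds with no assumption on the values.

\end{document}
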